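\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\XSR}{\mathrm{XSR}}
\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\qf}[1]{\langle #1\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{Eigenvalue Multiplicities and the SOS Rank of\\ Partially Symmetric Biquadratic Forms}
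\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $m\times n$ biquadratic form that is symmetric in its first $m$ variables is described by two symmetric $n\times n$ matrices $Q$ and $R$. Qi, Cui and Xu proved that such a form is a sum of squares (SOS) whenever it is nonnegative, and bounded its SOS rank by $\rank R+(m-1)\rank Q$. We ask how the SOS rank depends on the eigenvalues of $Q^{-1}R$. For $m\in\{2,3,4,5,8,9\}$ and every $n$, we compute the SOS rank of each positive definite form in this class. It depends only on the multiplicities of the eigenvalues and on the order in which they occur. For $m=6$, we show that these data no longer suffice. We also determine the maximum SOS rank of the class whenever $\min(m,n)\le 9$. Moreover, for arbitrary $m$ and sufficiently large $n$, we prove that the maximum exceeds $n$ by $2^{m/2}/\sqrt m$, up to a factor $O(\sqrt{\log m})$.

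\medskip
\noindent\textbf{Keywords.} Biquadratic forms, SOS rank, partial symmetry, interlacing, Hurwitz--Radon theorem, Pfister forms.
\end{abstract}

\section{Introduction}

Let $m\ge2$, $n\ge1$, $\vx\in\R^m$ and $\vy\in\R^n$. A real polynomial
\[
P(\vx,\vy)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_ix_ky_jy_l
\]
is an $m\times n$ \textbf{biquadratic form}. It is \textbf{positive semi-definite (PSD)} if it takes no negative value, and \textbf{positive definite} if it is positive whenever $\vx\ne0$ and $\vy\ne0$. If $P$ is a sum of squares (SOS) of real bilinear forms, the least number of squares needed is its \textbf{SOS rank}, written $\sos(P)$. The form is \textbf{$x$-symmetric} if it is unchanged by all permutations of $x_1,\dots,x_m$. We write $\BSR(m,n)$ for the maximum SOS rank of all $m\times n$ SOS forms, and $\XSR(m,n)$ for the maximum over the $x$-symmetric ones.

In \cite{QCX}, Qi, Cui and Xu attached two symmetric $n\times n$ matrices $Q$ and $R$ to an $x$-symmetric form $P$. They showed that if $P$ is PSD, then it is SOS and
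\begin{equation}\label{eq:old}
\sos(P)\le\rank R+(m-1)\rank Q .
\end{equation}
They asked for the value and the growth of $\XSR(m,n)$, and whether it can reach their universal bound $mn-1$.

Much more is now known about forms without symmetry. One has $\BSR(2,n)=n+1$ \cite{BPSV}. In \cite{BDZ}, it was proved that $\BSR(3,n)=2n$ for $n\ge3$, and that $\BSR(m,n)$ is at least a constant multiple of $mn$. In \cite{XQ}, it was shown that $\BSR(4,n)=8n/3+O(\log\log n)$.

The $x$-symmetric form $|\vx|^2|\vy|^2$ has a long history. Finding its SOS rank is the Hurwitz problem on compositions of quadratic forms; see \cite{Sh,CPSV,Hr}. The classical tools are the Hurwitz--Radon identities, the topological bound of Hopf and Stiefel, and Pfister's theory of forms over function fields. Composition identities were applied to other biquadratic forms of small size in \cite{XCQ}.

For a positive definite form, the right side of \eqref{eq:old} is always $mn$. Such a form has finer invariants, namely the eigenvalues of $Q^{-1}R$, and the Hurwitz problem is the case in which they all coincide. In this paper, we ask: \emph{how does the SOS rank depend on these eigenvalues?} We have not found this question in the literature.

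For $m\in\{2,3,4,5,8,9\}$ and all $n$, we answer it by a closed formula (Theorem~\ref{thm:exact}). For example, let $m\in\{2,4,8\}$, and let $\mu_1,\dots,\mu_p$ be the multiplicities of the distinct eigenvalues, from the smallest eigenvalue to the largest. Then
\[
\sos(P)=n+\max_{1\le j\le p}\bigl((-\mu_1-\dots-\mu_j)\bmod m\bigr).
\]
Some restriction on $m$ is necessary. For $m=6$, two forms with the same sequence of multiplicities can have different SOS ranks (Theorem~\ref{thm:six}).

We then turn to the questions of \cite{QCX}. We determine $\XSR(m,n)$ whenever $\min(m,n)\le9$ (Theorem~\ref{thm:max}). For instance, $\XSR(3,n)=\XSR(4,n)=n+3$ for $n\ge3$.

In addition, we prove that for every $m$ and all sufficiently large $n$,
\[
c_1\,\frac{2^{m/2}}{\sqrt m}\ \le\ \XSR(m,n)-n\ \le\ c_2\,2^{m/2}\sqrt{\frac{\log m}{m}},
\]
with absolute constants $c_1,c_2>0$ (Theorems~\ref{thm:largeup} and~\ref{thm:largelow}). Thus partial symmetry reduces the slope of the maximum SOS rank, as a function of $n$, to one.

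\section{Eigenvalues of Partially Symmetric Biquadratic Forms}

\subsection{A Normal Form}

Let $\mathbf 1\in\R^m$ be the all-ones vector. Put $t=\mathbf 1^\top\vx/\sqrt m$, and let $\vu\in\R^{m-1}$ be the coordinates of the projection of $\vx$ to $\mathbf 1^\perp$ in an orthonormal basis. A permutation invariant quadratic form in $\vx$ is a combination of $|\vu|^2$ and $t^2$. Hence the $x$-symmetric forms are exactly the forms
\[
P=|\vu|^2\,\vy^\top Q\vy+t^2\,\vy^\top R\vy
\]
with $Q$ and $R$ symmetric. These are the matrices of \cite{QCX}. The form is PSD if and only if $Q,R\succeq0$, and positive definite if and only if $Q,R\succ0$.

\begin{Def}
Let $P$ be positive definite and $x$-symmetric. Let $\mu_1,\dots,\mu_p$ be the multiplicities of the distinct eigenvalues of $Q^{-1}R$, with the eigenvalues in increasing order. The \textbf{profile} of $P$ is the set
\[
F=\{0,\ \mu_1,\ \mu_1+\mu_2,\ \dots,\ \mu_1+\dots+\mu_p\}.
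\]
\end{Def}

An invertible linear change of $\vy$ preserves the SOS rank and the eigenvalues of $Q^{-1}R$. So we may take $Q=I$. For $R\succeq0$ of order $n$, put
\[
P_R=|\vu|^2|\vy|^2+t^2\,\vy^\top R\vy,\qquad e(R)=\sos(P_R)-n .
\]
The \textbf{counting function} $\nu_R(\lambda)$ is the number of eigenvalues of $R$ that are at most $\lambda$. If $R\succ0$, its set of values is the profile of $P_R$.

A decomposition of $P_R$ into $r$ squares is an identity $P_R=|(A(\vu)+tB)\vy|^2$, where $A(\vu)=\sum_iu_iA_i$ and $B$ are $r\times n$ matrices. Equivalently,
\begin{equation}\label{eq:AB}
A(\vu)^\top A(\vu)=|\vu|^2I,\qquad A(\vu)^\top B+B^\top A(\vu)=0,\qquad B^\top B=R .
\end{equation}

\begin{Lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] The $m\times n$ forms of SOS rank at most $r$ form a closed set.
\item[(ii)] If $P$ is an $m\times n$ SOS form, then $\sos(P+t^2y_{n+1}^2)=\sos(P)+1$.
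\item[(iii)] $\XSR(m,n)-n$ is the maximum of $e(R)$ over all $R\succ0$ of order $n$, and it is nondecreasing in $n$.
\end{enumerate}
\end{Lem}

\begin{proof}
In a decomposition, the squares of the coefficients of $x_iy_j$ add up to the coefficient of $x_i^2y_j^2$. So the decompositions of a convergent sequence of forms have a convergent subsequence. This proves (i).

In (ii), the inequality $\le$ is clear. Suppose that $P+t^2y_{n+1}^2=|L(\vx)\vy+y_{n+1}\vv(\vx)|^2$, with $L$ and $\vv$ linear. Then $|\vv(\vx)|^2=t^2$, so $\vv(\vx)=t\vv_0$ for a unit vector $\vv_0$. The terms linear in $y_{n+1}$ show that $L(\vx)\vy\in\vv_0^\perp$. Thus $P$ needs one square fewer.

Every PSD $x$-symmetric form is a limit of positive definite ones. Hence (iii) follows from (i) and (ii).
\end{proof}

\subsection{Bounding the SOS Rank by Interlacing}

We recall the converses of the two standard interlacing theorems \cite{FP}, \cite[Section~4.3]{HJ}. Let $S$ and $R$ be real symmetric matrices with $0\le\nu_S-\nu_R\le1$ everywhere, and let $R$ have order $n$.
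\begin{enumerate}
\item[(I1)] If $S$ has order $n+1$, then $R$ is the leading principal submatrix of a matrix orthogonally similar to $S$.
\item[(I2)] If $S$ has order $n$, then $R$ is orthogonally similar to $S+\vv\vv^\top$ for some $\vv\in\R^n$.
\end{enumerate}

\begin{Lem}\label{lem:inter}
Let $R,S\succeq0$, possibly of different orders, and let $k\ge0$ be an integer. If $0\le\nu_S-\nu_R\le k$ everywhere, then $e(R)\le e(S)+k$.
\end{Lem}

\begin{proof}
The functions $\max(\nu_S-i,\nu_R)$, $i=0,\dots,k$, are counting functions of PSD matrices. They decrease from $\nu_S$ to $\nu_R$ in steps of at most one. So it suffices to treat $k=1$. Up to orthogonal changes of $\vy$, the form $P_R$ is a restriction of $P_S$ to a hyperplane in case (I1), and it equals $P_S+(t\,\vv^\top\vy)^2$ in case (I2). In both cases $e(R)\le e(S)+1$.
\end{proof}

Define $\delta(1),\dots,\delta(8)$ to be $1,2,4,4,8,8,8,8$, and put $\delta(m+8)=16\,\delta(m)$. Then $2^{m/2-1}\le\delta(m)\le2^{(m+1)/2}$. By the Hurwitz--Radon theorem \cite{Sh}, the $m\times\delta(m)$ form $|\vx|^2|\vy|^2$ is a sum of $\delta(m)$ squares. We write $[a]_d\in\{0,\dots,d-1\}$ for the residue of $a$ modulo $d$.

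\begin{Thm}[Upper bound]\label{thm:upper}
Let $R\succ0$, let $F$ be the profile of $P_R$, and let $\theta\in\{0,\delta(m-1)\}$. Then
\[
e(R)\le\max_{f\in F}\,[\theta-f]_{\delta(m)} .
\]
In particular, $\XSR(m,n)\le n+\delta(m)-1$.
\end{Thm}

\begin{proof}
Put $d=\delta(m)$. For $\lambda\ge0$, round $\nu_R(\lambda)$ up to the nearest integer congruent to $\theta$ modulo $d$. Keep the value $0$ for $\lambda<0$. The result is the counting function of a matrix $S\succeq0$, and
\[
0\le\nu_S-\nu_R\le\max_{f\in F}\,[\theta-f]_d .
\]
Each positive eigenvalue of $S$ has multiplicity divisible by $d$, and the kernel of $S$ has dimension $0$ or $\delta(m-1)$. So $P_S$ is a sum of forms $(|\vu|^2+\sigma t^2)|\vy'|^2$ with $\sigma>0$ and $\vy'\in\R^d$, and at most one form $|\vu|^2|\vy''|^2$ with $\vy''\in\R^{\delta(m-1)}$. The Hurwitz--Radon theorem gives $e(S)\le0$. Now apply Lemma~\ref{lem:inter}. The last assertion follows from Lemma~\ref{lem:basic}(iii).
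\end{proof}

\section{Lower Bounds for the SOS Rank}

\subsection{A Bound from Nonsingular Bilinear Maps}

A bilinear map is \textbf{nonsingular} if it vanishes only when one of its arguments does. The Hopf--Stiefel theorem \cite[Chapter~12]{Sh} states that if there is a nonsingular bilinear map $\R^m\times\R^f\to\R^g$, then $(\xi+\eta)^g=0$ in $\mathbb F_2[\xi,\eta]/(\xi^m,\eta^f)$. We show that every gap in the spectrum of $R$ produces such a map.

\begin{Thm}\label{thm:hopf}
Let $R\succ0$, and let $f>0$ belong to the profile of $P_R$. Then there is a nonsingular bilinear map $\R^m\times\R^f\to\R^{f+e(R)}$. If $m$ is a power of two, then $e(R)\ge[-f]_m$.
\end{Thm}

\begin{proof}
Take $A$ and $B$ as in \eqref{eq:AB} with $r=n+e(R)$. Let $Y$ be spanned by the eigenvectors of the $f$ smallest eigenvalues of $R$, and let $Z=Y^\perp$. The space $\R^r/BZ$ has dimension $f+e(R)$. We claim that the map
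\[
\R^m\times Y\to\R^r/BZ,\qquad((\vu,t),\vy)\mapsto(A(\vu)+tB)\vy+BZ,
\]
is nonsingular.

Suppose that $(A(\vu)+tB)\vy=B\vz$ with $0\ne\vy\in Y$ and $\vz\in Z$. Both $A(\vu)\vy$ and $B\vz$ are orthogonal to $B\vy\ne0$, so $t=0$. If $\vu\ne0$, then $|B\vz|=|\vu||\vy|>0$, and \eqref{eq:AB} gives
\[
|\vu|\,|\vy|\,|B\vz|=(B\vz)^\top A(\vu)\vy=-(B\vy)^\top A(\vu)\vz\le|\vu|\,|\vz|\,|B\vy| .
\]
Thus $|B\vz|/|\vz|\le|B\vy|/|\vy|$. This is impossible, since every eigenvalue of $R=B^\top B$ on $Z$ exceeds every eigenvalue on $Y$. The claim follows.

Now let $m$ be a power of two, and put $a=\lceil f/m\rceil-1$. In the ring above, $(\xi+\eta)^{am+m-1}=\eta^{am}(\xi+\eta)^{m-1}$. This contains the nonzero monomial $\xi^{m-1}\eta^{am}$. Hence $f+e(R)\ge(a+1)m$.
\end{proof}

\subsection{A Bound from Pfister Forms}

Our second bound compares two gaps in the spectrum. As in Pfister's approach to composition formulas \cite[Chapter~14]{Sh}, we evaluate a decomposition over a field in which $-1$ is a sum of squares.

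We write $\qf{a_1,\dots,a_k}$ for a diagonal quadratic form, and $k\varphi$ for the orthogonal sum of $k$ copies of $\varphi$. A Pfister form is a tensor product of forms $\qf{1,a}$. We need two facts from \cite[Chapter~X]{Lam}. First, an isotropic Pfister form is hyperbolic. Second, if an anisotropic form $\pi$ becomes hyperbolic over the function field of an anisotropic form $\psi$ of dimension at least two, and both forms represent $1$, then $\psi$ is a subform of $\pi$. This is the Cassels--Pfister subform theorem.

Let $|a|_d$ denote the distance from $a$ to the nearest multiple of $d$.

\begin{Lem}\label{lem:field}
Let $d\ge2$ be a power of two. Let $K$ be a field, and let $c\in K$ be positive in one ordering of $K$ and negative in another. Then $K$ has an extension $K'$ with the following properties.
\begin{enumerate}
\item[(i)] $-1$ is a sum of $d/2$ squares in $K'$.
\item[(ii)] If $L$ is an $r\times k$ matrix over $K'$, and $L^\top L$ is nonsingular with Witt class $a\qf1+b\qf c$, where $a,b\in\mathbb Z$, then $r-k\ge|r-a|_d+|b|_d$.
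\end{enumerate}
\end{Lem}

\begin{proof}
Let $K'$ be the function field of $\psi=(d/2+1)\qf1$. This form is isotropic over $K'$, which gives (i). It also follows that the Pfister form $d\qf1$ is hyperbolic over $K'$.

Let $\pi$ be either of the Pfister forms $(d/2)\qf{1,\pm c}$. It is definite in one of the two orderings, so it is anisotropic over $K$. In the other ordering it has only $d/2$ positive entries, so $\psi$ is not a subform of $\pi$. By the two facts above, $\pi$ remains anisotropic over $K'$.

In (ii), the orthogonal complement of the columns of $L$ in $r\qf1$ has dimension $r-k$ and Witt class $(r-a)\qf1-b\qf c$. Since $d\qf1$ is hyperbolic, this class is represented by
\[
|r-a|_d\,\qf{\pm1}\ \perp\ |b|_d\,\qf{\pm c}
\]
for suitable signs. Up to an overall sign, this is a subform of one of the two forms $\pi$. So it is anisotropic, and therefore has the least dimension in its Witt class.
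\end{proof}

\begin{Thm}\label{thm:pfister}
Let $R\succ0$, and let $F$ be the profile of $P_R$. Let $d\ge2$ be a power of two with $d/2\le m-1$. Then
\[
e(R)\ge\min_{\theta\in\{0,d/2\}}\ \max_{f\in F}\,[\theta-f]_d .
\]
\end{Thm}

\begin{proof}
Put $e=e(R)$. We may assume that $R=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\le\dots\le\lambda_n$. Fix $f<g$ in $F$. We first show that
\begin{equation}\label{eq:pair}
e\ge|e+f+g|_d+|g-f|_d .
\end{equation}

Let $q_j=\lambda_j\tau^2-1\in\R(\tau)$. There is a real number $\tau_1$ at which $q_1,\dots,q_f$ are negative and the other $q_j$ are positive. There is a real number $\tau_2$ with the same property for $g$. The signs of a rational function just to the right of $\tau_1$ and of $\tau_2$ define two orderings of $\R(\tau)$. The element $c=q_g$ has opposite signs in them, whereas
\[
-q_j\quad(j\le f),\qquad cq_j\quad(f<j\le g),\qquad q_j\quad(j>g)
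\]
are positive in both. Adjoin the square roots of these $n$ elements to obtain a field $K$. Both orderings extend to $K$. Let $K'$ be given by Lemma~\ref{lem:field}.

Take $A$ and $B$ as in \eqref{eq:AB} with $r=n+e$. These are polynomial identities, so they hold over $K'$. Choose $\vu\in(K')^{m-1}$ with $\sum_iu_i^2=-1$, and put $L=A(\vu)+\tau B$. Then $L^\top L=\diag(q_1,\dots,q_n)$ has Witt class $(n-g-f)\qf1+(g-f)\qf c$. Lemma~\ref{lem:field}(ii) gives \eqref{eq:pair}.

By \eqref{eq:pair}, there are integers $i,j$ such that $a=e+f+g-id$ and $b=g-f-jd$ satisfy $|a|+|b|\le e$. The inequalities $|a\pm b|\le e$ read
\[
0\le(i+j)d/2-g\le e,\qquad 0\le(i-j)d/2-f\le e .
\]
The numbers $(i\pm j)d/2$ are congruent modulo $d$. Hence $f$ and $g$ lie in a common set $F_\theta=\{h\in F:[\theta-h]_d\le e\}$, with $\theta\in\{0,d/2\}$.

This holds for every pair in $F$, and $|F|\ge2$. So $F=F_0\cup F_{d/2}$. If both subsets were proper, an element outside $F_0$ and an element outside $F_{d/2}$ would form a pair lying in neither. Thus one of them equals $F$.
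\end{proof}

\section{Exact SOS Ranks in Small Dimensions}

\subsection{The Rank Formula}

\begin{Thm}[Exact SOS rank]\label{thm:exact}
Let $m\in\{2,3,4,5,8,9\}$ and $n\ge1$. Let $P$ be a positive definite $x$-symmetric $m\times n$ form with profile $F$. Then
\[
\sos(P)=
\begin{cases}
\displaystyle n+\max_{f\in F}\,[-f]_m, & m=2,4,8,\\[2mm]
\displaystyle n+\min_{\theta\in\{0,m-1\}}\ \max_{f\in F}\,[\theta-f]_{2m-2}, & m=3,5,9.
\end{cases}
\]
\end{Thm}

\begin{proof}
We may take $P=P_R$. For $m=2,4,8$, we have $\delta(m)=m$, so the bounds of Theorems~\ref{thm:upper} and~\ref{thm:hopf} agree. For $m=3,5,9$, we have $\delta(m-1)=m-1$ and $\delta(m)=2m-2$. Then Theorem~\ref{thm:upper} agrees with Theorem~\ref{thm:pfister} for $d=2m-2$.
\end{proof}

\begin{remark}
The order of the multiplicities matters. For $m=n=4$, the matrices $I$, $\diag(1,1,1,2)$, $\diag(1,1,2,2)$ and $\diag(1,2,2,2)$ give forms $P_R$ of SOS ranks $4$, $5$, $6$ and $7$. The bound \eqref{eq:old} is $16$ for all four.
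\end{remark}

\subsection{Multiplicities Do Not Suffice When $m=6$}\label{sec:six}

Here and in Section~\ref{sec:large}, we use the standard Jordan--Wigner matrices. Let $E$ be the complex space with orthonormal basis $\varepsilon_z$, $z\in\{0,1\}^k$. Let $\alpha_i$ send $\varepsilon_z$ to $(-1)^{z_1+\dots+z_{i-1}}\varepsilon_{z+\ve_i}$ if $z_i=0$, and to $0$ otherwise. Put
\[
\gamma_{2i-1}=\alpha_i+\alpha_i^*,\qquad\gamma_{2i}=\sqrt{-1}\,(\alpha_i-\alpha_i^*),\qquad\gamma_0\varepsilon_z=(-1)^{z_1+\dots+z_k}\varepsilon_z .
\]
Then $\gamma_0,\dots,\gamma_{2k}$ are pairwise anticommuting Hermitian involutions. When counting squares, we regard a complex inner product space as a real Euclidean space of twice the dimension.

\begin{Thm}\label{thm:six}
Let $m=6$ and $R_0=\diag(1,1,4,4,5,5,5,5,9,9)$. Then $\sos(P_{R_0})=14$. However, there is a matrix $R\succ0$ such that $P_R$ has the same profile as $P_{R_0}$ and $\sos(P_R)\ge15$.
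\end{Thm}

\begin{proof}
\textbf{Step 1: the form $P_{R_0}$.} Theorem~\ref{thm:pfister} with $d=8$ gives $e(R_0)\ge4$. For the converse, take $k=2$, and consider the subspaces
\[
V=(E\otimes\ve_1)\oplus\C(\varepsilon_{00}\otimes\ve_2),\qquad W=\bigl(\C(\varepsilon_{11}\otimes\ve_2)\bigr)^\perp
\]
of $E\otimes\C^2$. Their real dimensions are $10$ and $14$. With $\gamma(\vu)=\sum_{i=1}^5u_i\gamma_{i-1}$, the operator $A(\vu)=\gamma(\vu)\otimes I$ maps $V$ into $W$. Let $\Lambda=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and let $B:V\to W$ be $\sqrt{-1}\,I\otimes\Lambda$ followed by the orthogonal projection to $W$.

Since $\gamma(\vu)\otimes\Lambda$ is Hermitian, the real inner product of $A(\vu)\vy$ and $B\vy$ is zero. The operator $B^*B$ acts as $\Lambda^2$ on $\varepsilon_{00}\otimes\C^2$, as $5$ on $\varepsilon_{10}\otimes\ve_1$ and $\varepsilon_{01}\otimes\ve_1$, and as $4$ on $\varepsilon_{11}\otimes\ve_1$. Hence \eqref{eq:AB} holds for $R_0$ with $r=14$.

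\textbf{Step 2: a limiting form.} Suppose that every $P_R$ with this profile is a sum of $14$ squares. Let the four distinct eigenvalues tend to $0,1,1,\infty$, and rescale the last two variables so that their contribution tends to $t^2(y_9^2+y_{10}^2)$. By Lemma~\ref{lem:basic}(i) and (ii),
\[
|\vu|^2|\vz|^2+(|\vu|^2+t^2)|\vy|^2=|A_0(\vu)\vz+A_1(\vu)\vy+tB\vy|^2,\qquad\vz\in\R^2,\ \vy\in\R^6,
\]
where the matrices have $12$ rows. Here $B$ is an isometry, and its image is orthogonal to all $A_0(\vu)\vz$. So we may split $\R^{12}=\R^6\oplus\R^6$ in such a way that $A_0$ takes values in the first summand, and
\[
B\vy=(0,\vy),\qquad A_1(\vu)\vy=(C(\vu)\vy,\,J(\vu)\vy),
\]
with $J(\vu)$ skew-symmetric.

The maps $\vu\mapsto A_0(\vu)\ve_1$ and $\vu\mapsto A_0(\vu)\ve_2$ are isometries $\R^5\to\R^6$ whose values at each $\vu$ are orthogonal. Choose coordinates in which the first is $\vu\mapsto(\vu,0)$. The second is then $\vu\mapsto(G\vu,\mathbf g^\top\vu)$, with $G$ skew-symmetric and $G^\top G=I-\mathbf g\mathbf g^\top$. As $G$ has odd order, it is singular. Hence $|\mathbf g|=1$, $G\mathbf g=0$, and $G$ is an orthogonal complex structure on $\mathbf g^\perp$. We may therefore identify the first summand with $\C^3$, and $\R^5$ with $\C^2\oplus\R$, so that the two maps become $\vu$ and $\sqrt{-1}\,\vu$.

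The vector $C(\vu)\vy$ is orthogonal to both, so $\sum_i\bar u_i\,(C(\vu)\vy)_i=0$. The linear forms $\bar u_1,\bar u_2,\bar u_3$ are independent over $\C$, so their linear syzygies are the skew-symmetric ones. Thus $C(\vu)\vy$ is the cross product $\phi(\vy)\times\bar\vu$ for a real-linear map $\phi:\R^6\to\C^3$. Lagrange's identity gives
\begin{equation}\label{eq:J}
|J(\vu)\vy|^2=|\vu|^2\,T(\vy)+|\phi(\vy)^\top\vu|^2,\qquad T(\vy)=|\vy|^2-|\phi(\vy)|^2 .
\end{equation}

\textbf{Step 3: identity \eqref{eq:J} is impossible.} Choosing $\vu\ne0$ with $\phi(\vy)^\top\vu=0$ shows that $T$ is PSD. Let $Y$ be its kernel. Then $\phi$ is isometric on $Y$, and
\[
\ker J(\vu)=\{\vy\in Y:\phi(\vy)^\top\vu=0\}\qquad(\vu\ne0).
\]
The Pfaffian of $J(\vu)$ is a cubic form, so it has a nonzero real root. Hence $Y\ne0$.

Put $\Pi(\vy)=\{J(\vu)\vy:\vu\in\R^5\}\subseteq\vy^\perp$. By \eqref{eq:J}, $\Pi(\vy)=\vy^\perp$ if $\vy\notin Y$, and $\dim\Pi(\vy)\le2$ if $\vy\in Y$. Let $0\ne\vv\in Y$ and $\vy\perp\Pi(\vv)$. Skew-symmetry gives $\vv\perp\Pi(\vy)$. If $\vy\notin Y$, this makes $\vy$ a multiple of $\vv$, which is absurd. So $\Pi(\vv)^\perp\subseteq Y$, and $\dim Y\ge4$.

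It follows that $\phi(Y)$ contains a complex line. For generic $\vu$, the map $\vy\mapsto\phi(\vy)^\top\vu$ therefore sends $Y$ onto $\C$, and $\dim\ker J(\vu)=\dim Y-2$. This dimension is even, so there are two cases.

\emph{Case (i): $\dim Y=6$.} For every $\vu\ne0$, the matrix $J(\vu)$ has rank two and image $\phi^{-1}(\C\bar\vu)$. For $\vu=(1,0,0)$ and $\vu'=(0,1,0)$, these images are orthogonal. Then $J(\vu+\vu')$ has rank four, a contradiction.

\emph{Case (ii): $\dim Y=4$.} Now $\Pi(\vv)=Y^\perp$ for all nonzero $\vv\in Y$, so $J(\vu)Y=Y^\perp$ for generic $\vu$. Fix $\vy\notin Y$, and minimize both sides of \eqref{eq:J} over the coset $\vy+Y$. We find that the orthogonal projection of $J(\vu)\vy$ to $Y$ has squared norm $|\vu|^2T(\vy)$. This holds for generic $\vu$, hence for all $\vu$. It gives an injective linear map $\R^5\to Y$, again a contradiction.
\end{proof}

\subsection{The Maximum SOS Rank When $\min(m,n)\le9$}

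Let $D(n)$ be the least power of two that is at least $n$. Note that $\delta(n)=D(n)$ for $n\le9$.

\begin{Thm}[Maximum SOS rank]\label{thm:max}
Write $m-1=M+\ell$, where $D(n)$ divides $M$ and $0\le\ell<D(n)$. Then
\[
\XSR(m,n)\ge n+M+D(\ell+1)-1,
\]
with equality whenever $\min(m,n)\le9$.
\end{Thm}

\begin{proof}
We begin with the lower bound. If $\ell=0$, it follows from $\XSR(m,1)=m$ and Lemma~\ref{lem:basic}(iii). Otherwise put $d=D(\ell+1)$. Then $d$ divides $M$, $1\le d/2\le\ell$, and $d/2+1\le n$. By Lemma~\ref{lem:basic}(iii), it suffices to show that the $m\times(d/2+1)$ form
\[
|\vu|^2(z^2+|\vy|^2)+t^2|\vy|^2,\qquad z\in\R,\ \vy\in\R^{d/2},
\]
is not a sum of $r=M+3d/2-1$ squares.

Suppose that it is. Set all but $M+d/2$ of the $u_i$ equal to zero, and view the bilinear forms as linear forms in $t$ and the remaining $u_i$. We obtain an $r\times(M+d/2+1)$ matrix $L(z,\vy)$ with
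\[
L^\top L=\diag\bigl((z^2+|\vy|^2)I_{M+d/2},\ |\vy|^2\bigr).
\]
Apply Lemma~\ref{lem:field} to $K=\R(\tau)$ and $c=\tau^2-1$. Substitute $z=\tau$ and a vector $\vy$ over $K'$ with $\sum_jy_j^2=-1$. The Witt class of $L^\top L$ is then $-\qf1+(M+d/2)\qf c$. Hence
\[
d-2\ge|r+1|_d+|M+d/2|_d=d,
\]
which is false.

For the upper bound, let $\min(m,n)\le9$ and $R\succ0$. Split $\vu=(\vu',\vu'')\in\R^M\times\R^\ell$. If $n\le9$, then $\delta(n)$ divides $M$, so $|\vu'|^2|\vy|^2$ is a sum of $M$ squares. If $n\ge10$, then $m\le9$ and $M=0$. It remains to write
\[
|\vu''|^2|\vy|^2+t^2\,\vy^\top R\vy
\]
with $n+D(\ell+1)-1$ squares. This is clear for $\ell=0$, and follows from Theorem~\ref{thm:upper} for $1\le\ell\le8$. In the remaining case, $n=9$ and $9\le\ell\le15$. Let $\lambda$ be the least eigenvalue of $R$. Then $(|\vu''|^2+\lambda t^2)|\vy|^2$ is a sum of $\delta(9)=16$ squares, and $t^2\vy^\top(R-\lambda I)\vy$ is a sum of $8$ squares. The total is $24$, as required.
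\end{proof}

\begin{Cor}\label{cor:mn}
For $m,n\ge2$, we have $\XSR(m,n)=mn-1$ if and only if $m=n=2$.
\end{Cor}

\begin{proof}
Theorem~\ref{thm:max} gives $\XSR(m,2)=m+1$. Diagonalizing $R$ and grouping the $y_j$ in pairs, we get $\XSR(m,n)\le mn-(m-1)\lfloor n/2\rfloor$. This leaves only the sizes $(2,2)$ and $(2,3)$, where Theorem~\ref{thm:max} gives $3$ and $4$.
\end{proof}

\section{The Maximum SOS Rank for General $m$}\label{sec:large}

For $m\le9$ and $n\ge m$, Theorem~\ref{thm:max} says that $\XSR(m,n)=n+\delta(m)-1$. This suggests that the Hurwitz--Radon bound of Theorem~\ref{thm:upper} is always attained for large $n$. We show that for large $m$ the term $\delta(m)-1$ is too big by a factor $m^{1/2+o(1)}$.

\subsection{An Improved Upper Bound}

Given a partition of the cube $\{0,1\}^k$ into cells, call a vertex a \textbf{boundary vertex} if it has a neighbor in another cell. The next lemma uses the random partition of Calinescu, Karloff and Rabani \cite{CKR}. Logarithms are natural.

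\begin{Lem}\label{lem:partition}
For all sufficiently large $k$, the cube $\{0,1\}^k$ has a partition into cells of size at most $2^k/k^2$ with at most $19\cdot2^k\sqrt{(\log k)/k}$ boundary vertices.
\end{Lem}

\begin{proof}
Let $v(\rho)$ be the size of a Hamming ball of radius $\rho$. Put $h=\lceil\sqrt{k\log k}\,\rceil$ and $k_0=\lfloor k/2\rfloor$. Hoeffding's inequality gives $v(k_0-h)\le2^k/k^2$. Stirling's formula gives $v(k_0-3h)\ge\binom{k}{k_0-3h}\ge2^kk^{-19}$ for large $k$. The ratio $v(k_0-3h)/v(k_0-h)$ is a product of $h$ ratios $v(\rho-1)/v(\rho+1)$ with $\rho<k_0-h$. So one such $\rho$ satisfies
\[
\frac{v(\rho-1)}{v(\rho+1)}\ge k^{-19/h}\ge1-19\sqrt{(\log k)/k}.
\]

Order the vertices uniformly at random, and assign each vertex to the first vertex within distance $\rho$ of it. Each resulting cell has size at most $v(\rho)$. If the first vertex within distance $\rho+1$ of $z$ lies within distance $\rho-1$ of $z$, then $z$ and all its neighbors are assigned to that vertex. This event has probability $v(\rho-1)/v(\rho+1)$. Taking the expected number of boundary vertices finishes the proof.
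\end{proof}

\begin{Thm}\label{thm:largeup}
There is an absolute constant $c_2$ such that, for all $m\ge2$ and $n\ge1$,
\[
\XSR(m,n)\le n+c_2\,2^{m/2}\sqrt{(\log m)/m}.
\]
\end{Thm}

\begin{proof}
By Theorem~\ref{thm:upper}, we may assume that $m$ is large. Put $k=\lceil(m-1)/2\rceil$. Let $\Omega_1,\dots,\Omega_p$ be the cells given by Lemma~\ref{lem:partition}, let $a$ be their maximum size, and let $b$ be the number of boundary vertices. It suffices to prove that $\XSR(m,n)-n\le2a+4b$. Put
\[
w=2^{k+1},\qquad w_j=2|\Omega_j|,\qquad s_j=w_1+\dots+w_{j-1}.
\]
By Lemma~\ref{lem:basic}(iii), we may increase $n$ so that $n+2b=(N+1)w$ for an integer $N\ge1$. Let $R\succ0$ have order $n$.

\textbf{Step 1: distributing the spectrum among the cells.} Let $g(\lambda)=\nu_R(\lambda)+2b$ for $\lambda\ge0$, and $g(\lambda)=0$ for $\lambda<0$. Define
\[
\nu_0=\min(\lfloor g/w\rfloor,N),\qquad\nu_j=\lceil(g-s_j)/w\rceil\quad(1\le j\le p).
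\]
If $g=qw+g'$ with $q$ an integer and $0\le g'<w$, then $\nu_j=q+1$ when $s_j<g'$, and $\nu_j=q$ otherwise. It follows that
\begin{equation}\label{eq:round}
0\le\nu_j-\nu_0\le1,\qquad g\le\sum_{j=1}^pw_j\nu_j\le g+2a .
\end{equation}
The function $\nu_0$ counts $N$ nonnegative numbers, and each other $\nu_j$ counts $N+1$. Taking square roots preserves interlacing. So (I1) gives real symmetric matrices $\Lambda_1,\dots,\Lambda_p$ of order $N+1$, \emph{all with the same leading $N\times N$ block}, such that $\Lambda_j^2$ has counting function $\nu_j$. Write $\Lambda(z)=\Lambda_j$ for $z\in\Omega_j$.

\textbf{Step 2: an identity.} Let $W=E\otimes\C^{N+1}$, with elements $\vy=\sum_z\varepsilon_z\otimes\vy_z$. Let $V$ be the subspace on which the last coordinate of $\vy_z$ vanishes at every boundary vertex $z$. Its real codimension is $2b$. Put $\gamma(\vu)=\sum_{i=1}^{m-1}u_i\gamma_i$, and define
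\[
A(\vu)\vy=(\gamma(\vu)\otimes I)\vy,\qquad B\vy=\sum_z\gamma_0\varepsilon_z\otimes\Lambda(z)\vy_z .
\]
Then $|A(\vu)\vy|=|\vu||\vy|$. The Hermitian matrix $\gamma(\vu)$ has nonzero entries only at pairs of adjacent vertices, and $\gamma_0$ has opposite signs at such vertices. So the real inner product of $A(\vu)\vy$ and $B\vy$ is a sum, over the edges $\{z,z'\}$, of the terms
\[
\pm\operatorname{Re}\Bigl(\gamma(\vu)_{z'z}\ \vy_{z'}^*\bigl(\Lambda(z')-\Lambda(z)\bigr)\vy_z\Bigr).
\]
For $\vy\in V$, each term is zero. Indeed, if $z$ and $z'$ lie in one cell, then $\Lambda(z')=\Lambda(z)$. Otherwise both are boundary vertices, and only the common leading block is involved.

Let $S$ be the matrix of the quadratic form $|B\vy|^2$ in a real orthonormal basis of $V$. We have shown that $P_S=|(A(\vu)+tB)\vy|^2$, with values in $W$. Hence $e(S)\le2b$.

\textbf{Step 3: comparison with $R$.} On $W$, the form $|B\vy|^2$ has counting function $\nu=\sum_{j\ge1}w_j\nu_j$. Cauchy's interlacing theorem gives $\nu-2b\le\nu_S\le\nu$. By \eqref{eq:round}, we get $0\le\nu_S-\nu_R\le2a+2b$ for $\lambda\ge0$. Both functions vanish for $\lambda<0$. Lemma~\ref{lem:inter} now gives $e(R)\le2a+4b$.
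\end{proof}

\subsection{A Nearly Matching Lower Bound}

We use the following approximate form of Harper's vertex-isoperimetric inequality, which follows from \cite[Theorem~3]{CEK}: a set $Z\subseteq\{0,1\}^q$ with $|Z|\le2^{q-1}$ has at least $|Z|/\sqrt{2q}$ neighbors outside $Z$. We pass from subspaces to sets by taking leading indices, a device familiar from the theory of dimension expanders \cite{DS}.

\begin{Thm}\label{thm:largelow}
There is an absolute constant $c_1>0$ such that, for all $m\ge2$ and $n\ge m^22^m\delta(m)$,
\[
\XSR(m,n)\ge n+c_1\,2^{m/2}/\sqrt m .
\]
\end{Thm}

\begin{proof}
Put $e=\XSR(m,n)-n$. Lemma~\ref{lem:basic}(iii) and Theorem~\ref{thm:upper} give $m-1\le e<\delta(m)$. So we may assume that $k=\lfloor(m-1)/2\rfloor\ge2$. We prove that $e\ge2^{k-2}/\sqrt{2k}$.

\textbf{Step 1: widely separated eigenvalues.} For $R=\diag(\tau^2,\tau^4,\dots,\tau^{2n})$, choose $A$ and $B$ as in \eqref{eq:AB} with $r=n+e$. The vectors $\vb_j=\tau^{-j}B\ve_j$ are orthonormal, and
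\[
\vb_l^\top A(\vu)\ve_j=-\tau^{j-l}\,\vb_j^\top A(\vu)\ve_l .
\]
Let $\tau\to\infty$ along a sequence on which $A$ and the $\vb_j$ converge, and keep the same names for the limits. Then $A(\vu)^\top A(\vu)=|\vu|^2I$, and $A(\vu)\ve_j\perp\vb_l$ for $l>j$.

For a subspace $U\subseteq\R^n$, put
\[
AU=\sum_{i=1}^{2k}A_iU,\qquad\ex(U)=\dim AU-\dim U\ge0 .
\]
Let $U_j$ be the span of $\ve_1,\dots,\ve_j$. Since $AU_j$ is orthogonal to $\vb_{j+1},\dots,\vb_n$, we have $\ex(U_j)\le e$. Moreover, $A(U+V)=AU+AV$ and $A(U\cap V)\subseteq AU\cap AV$ imply
\begin{equation}\label{eq:submod}
\ex(U\cap V)+\ex(U+V)\le\ex(U)+\ex(V).
\end{equation}

\textbf{Step 2: an exact Clifford module.} On $\R^n\oplus\R^{n+e}$, define
\[
\Gamma_i=\begin{pmatrix}0&A_i^\top\\A_i&0\end{pmatrix},\qquad\Delta_{ij}=\Gamma_i\Gamma_j+\Gamma_j\Gamma_i-2\delta_{ij}I\qquad(1\le i,j\le2k),
\]
where $\delta_{ij}$ is the Kronecker symbol. The matrix $A(\vu)A(\vu)^\top-|\vu|^2I$ has rank at most $e$ for each $\vu$. By polarization, $\rank\Delta_{ij}\le2e$.

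For $H\subseteq\{1,\dots,2k\}$, let $\Gamma_H$ be the product of the $\Gamma_i$, $i\in H$, in increasing order. Since $n>(2k)^2\,4^k\cdot2e$, there is a nonzero $\vy\in\R^n$ with $\Delta_{ij}\Gamma_H\vy=0$ for all $i$, $j$ and $H$. We claim that
\[
\Gamma_i\Gamma_H\vy=\pm\Gamma_{H\triangle\{i\}}\vy .
\]
This is clear if $H$ is empty or $i<\min H$. Otherwise let $j=\min H$ and $H'=H\setminus\{j\}$. The relation $\Delta_{ij}\Gamma_{H'}\vy=0$ turns the left side into $\Gamma_{H'}\vy$ if $i=j$, and into $-\Gamma_j\Gamma_i\Gamma_{H'}\vy$ if $i>j$. The claim follows by induction on $|H|$.

Thus the span $\mathcal M$ of the vectors $\Gamma_H\vy$ is invariant under the $\Gamma_i$, and all $\Delta_{ij}$ vanish on it. Splitting by the parity of $|H|$ gives $\mathcal M=V\oplus W$, with $V\subseteq\R^n$ and $W\subseteq\R^{n+e}$. Each $\Gamma_i$ is an involution of $\mathcal M$ that exchanges $V$ and $W$. So $\ex(V)=0$.

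The complex Clifford algebra on $2k$ generators is the full matrix algebra of order $2^k$. Hence $\mathcal M\otimes\C\cong E\otimes\C^p$ for some $p\ge1$, with $\Gamma_i$ acting as $\gamma_i\otimes I$. In particular, $\dim V\ge2^{k-1}$. The dimension of $U_j\cap V$ grows by at most one with each $j$. So some $U=U_j\cap V$ has dimension $2^{k-2}$. By \eqref{eq:submod}, $\ex(U)\le e$.

\textbf{Step 3: isoperimetry.} Order the basis vectors $\varepsilon_z\otimes\ve_s$ lexicographically by $(z,s)$. The leading index of a nonzero vector is the largest index with a nonzero coefficient. The number of leading indices of a subspace equals its dimension.

The space $AU\otimes\C$ contains the images of $U\otimes\C$ under all $\alpha_i$ and $\alpha_i^*$. Each of these operators preserves the order of the basis vectors that it does not annihilate. Therefore, if $(z,s)$ is a leading index of $U\otimes\C$ and $z'$ is adjacent to $z$, then $(z',s)$ is a leading index of $AU\otimes\C$.

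Divide the leading indices of $U\otimes\C$ into classes $Z$ according to $s$ and the parity of $z_1+\dots+z_k$. The neighbor sets $N(Z)$ of different classes are disjoint. Deleting the last coordinate identifies the vertices of either parity with $\{0,1\}^{k-1}$. Under these identifications, $N(Z)$ becomes the union of $Z$ and its neighbors. Since $|Z|\le2^{k-2}$, we have $|N(Z)|-|Z|\ge|Z|/\sqrt{2k}$. Summing over the classes gives $e\ge\ex(U)\ge2^{k-2}/\sqrt{2k}$.
\end{proof}

\section{Concluding Remarks}

We have related the SOS rank of an $x$-symmetric biquadratic form to the eigenvalues of $Q^{-1}R$. The conclusions are the following.
\begin{itemize}
\item For $m\in\{2,3,4,5,8,9\}$, the SOS rank of a positive definite form is an explicit function of its profile (Theorem~\ref{thm:exact}). For $m=6$, it is not a function of the profile (Theorem~\ref{thm:six}).
\item $\XSR(m,n)$ is known exactly when $\min(m,n)\le9$ (Theorem~\ref{thm:max}). Among all $m,n\ge2$, it equals $mn-1$ only for $m=n=2$ (Corollary~\ref{cor:mn}).
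\item For each $m$, the integer $\XSR(m,n)-n$ is nondecreasing and bounded in $n$, hence eventually constant. Its final value is $2^{m/2}m^{-1/2+o(1)}$ as $m\to\infty$ (Theorems~\ref{thm:largeup} and~\ref{thm:largelow}).
\end{itemize}
Exchanging the two groups of variables gives the corresponding statements for $y$-symmetric forms.

\medskip
\noindent\textbf{Open problems.}
\begin{enumerate}
\item Does the profile determine the SOS rank for $m=7$, or for any $m\ge10$? Our arguments do not decide these cases.
\item For $m=6$, which relations among the eigenvalues make the SOS rank drop?
\item Is the factor $\sqrt{\log m}$ in Theorem~\ref{thm:largeup} necessary?
\item What is the least $m$ for which $\XSR(m,n)<n+\delta(m)-1$ for all $n$? It exists by Theorem~\ref{thm:largeup}, and it is at least $10$ by Theorem~\ref{thm:max}.
\end{enumerate}

\end{document}
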